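# Neuro-Functional Connectivity Discovery with Logarithmically Many Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sensors does it take to remove the similarity ambiguity from a linear dynamical system with $n$ hidden states? Huang et al. showed that a non-negative, sufficiently scattered measurement matrix removes it. Their theorem, like its later refinements, needs at least $n$ sensors. We show that about $\log_2 n$ sensors with generic gains suffice for every bounded-degree connectivity matrix with distinct eigenvalues, whatever its topology and its weights.

We prove three results. (a) *Identifiability*: a condition on the zero pattern of the measurement matrix, checkable by linear programming, determines the system up to permutation and scaling of the states. Neither non-negativity nor full column rank is needed. (b) *Sensor count*: for networks of degree $d\ge3$, the optimal number of sensors is $\log_2 n+\Theta\big(d\log(2+\frac{\log n}{d})\big)$. (c) *Noise*: for generic systems, the recovery error is linear in a small perturbation of the impulse response.

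## 1 Introduction

Huang, Sidiropoulos, Papalexakis, Faloutsos, Talukdar and Mitchell [13] estimate the functional connectivity of the brain through the model

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t). \tag{1.1}$$

The $n\times n$ matrix $A$ describes the connectivity of the latent states, $B$ couples them to the stimulus, and the $p\times n$ matrix $C$ maps them to $p$ sensors. Input-output data determine these matrices only up to a change of basis, which hides the connectivity. The main theorem of [13] recovers the correct basis by maximizing a determinant, provided that $C$ is non-negative and sufficiently scattered.

That theorem uses $C$ alone, and any such argument needs $p\ge n$. For $p<n$, all $p\times n$ matrices of full row rank are transformed versions of one another. The model of [13] also takes $A$ to be sparse, but this is used only in a numerical refinement step.

Here we bring the sparsity of $A$ into the identifiability theorem. We obtain (a) an *identifiability theorem* that allows $C$ to be signed and very wide; (b) the *optimal number of sensors*, with its exact leading term and the order of the next term; and (c) a *stability guarantee*. The supports of $A$ and $C$ are unknown to the estimator throughout.

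## 2 Identifiability

As in [13], we are given

$$\hat A=M_0AM_0^{-1},\qquad \hat B=M_0B,\qquad \hat C=CM_0^{-1}$$

for an unknown invertible $M_0$. An invertible matrix $M$ yields the estimate

$$(M^{-1}\hat AM,\ M^{-1}\hat B,\ \hat CM)=(T^{-1}AT,\ T^{-1}B,\ CT),\qquad T=M_0^{-1}M.$$

It recovers the system up to permutation and scaling of the states if $T$ is *monomial*, that is, a permutation matrix times an invertible diagonal matrix.

**Notation.** The system matrices are real, and $n\ge2$. We write $\|X\|_0$ for the number of nonzero entries of $X$, and $X[I,J]$ for a submatrix. The *degree* $\deg A$ is the largest number of nonzero entries in a row or column of $A$. We let $g$ be the largest dimension of a complex eigenspace of $A$, so $g=1$ if the eigenvalues are distinct. The distance of $T$ from the monomial matrices is

$$\rho(T)=\min\{\operatorname{rank}(T-P):P\text{ monomial}\}.$$

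The field generated by the entries of $X,Y,\dots$ is $\mathbb Q(X,Y,\dots)$. We call $A$ *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. We call $C$ *generic relative to $A$* if its nonzero entries are algebraically independent over $\mathbb Q(A)$. This field is countable, so for any fixed $A$ the latter property holds with probability one when the nonzero entries of $C$ have a joint density.

We first recall the earlier result. Let $\mathcal K=\{x:\mathbf 1^Tx\ge\|x\|_2\}$.

**ASSUMPTION 1** (sufficient scattering [13, 14]). *The matrix $C$ is non-negative. The cone $\{x:Cx\ge0\}$ lies in $\mathcal K$ and meets its boundary only in the non-negative coordinate rays.*

Theorem 2.1 of [13] states that, if $C^T\mathbf 1=\mathbf 1$ and Assumption 1 holds, every solution of

$$\underset{M}{\text{maximize}}\ \ |\det M|\quad\text{subject to}\quad \hat CM\ge0,\quad(\hat CM)^T\mathbf 1=\mathbf 1 \tag{2.2}$$

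makes $T$ a permutation matrix. Since $\mathcal K$ contains no line, Assumption 1 forces $\operatorname{rank}C=n$.

Our condition compares the states two at a time. For sensor weights $\alpha\in[0,1]^p$, let

$$\nu_{jk}=\sum_{i:\ C_{ij}\ne0,\ C_{ik}=0}\alpha_i$$

be the weight of the sensors that see state $j$ but not state $k$. Define

$$h(\alpha)=\min_{j\ne k}(\nu_{jk}+\nu_{kj}),\qquad \sigma(\alpha)=\max_{j\ne k}(\nu_{jk}-\nu_{kj}),\qquad \gamma=\max_{\alpha\in[0,1]^p}\big(h(\alpha)-2\sigma(\alpha)\big).$$

For $\alpha=\mathbf 1$, $h$ is the smallest Hamming distance between two column supports of $C$, and $\sigma$ is the largest difference between their sizes. The number $\gamma$ depends only on the zero pattern of $C$. It is the value of a linear program with $p+2$ variables.

**ASSUMPTION 2.** *We have $\deg A\le d$ and $\gamma>128(d+g)$.*

Write $\eta=(\gamma-128(d+g))/4>0$, and consider

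$$\underset{M\ \text{invertible}}{\text{minimize}}\ \ \|\hat CM\|_0\quad\text{subject to}\quad\deg(M^{-1}\hat AM)\le d. \tag{2.3}$$

**THEOREM 2.1.** *Suppose that Assumption 2 holds and that $C$ is generic relative to $A$. Let $T$ be any invertible real or complex matrix.*

*(a) If $\deg(T^{-1}AT)\le d$, then*

$$\|CT\|_0\ \ge\ \|C\|_0+\eta\,\lceil\rho(T)/4\rceil .$$

*Hence every solution of (2.3) recovers $A$, $B$ and $C$ up to permutation and scaling of the states.*

*(b) If $A$ is also generic, then, with no restriction on the degree of $T^{-1}AT$,*

$$2\|T^{-1}AT\|_0+\|CT\|_0\ \ge\ 2\|A\|_0+\|C\|_0+\eta\,\lceil\rho(T)/4\rceil .$$

*Hence minimizing $2\|M^{-1}\hat AM\|_0+\|\hat CM\|_0$ recovers the system without knowledge of $d$.*

*Proof.* See Appendix A.

Part (a) makes no genericity assumption on $A$. The network may be symmetric, integer-valued, disconnected, or made of dense clusters. Some dependence on $g$ is unavoidable, since the identity matrix has degree one and is unchanged by every $T$.

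Neither of the two assumptions implies the other, but one program handles both. It reduces to (2.2) when $d=n$ and $s=np$.

**COROLLARY 2.1.** *Let $C\ge0$, with the states scaled so that $C^T\mathbf 1=\mathbf 1$. Let $d\ge\deg A$ and $s\ge\|C\|_0$. Add the constraints $\deg(M^{-1}\hat AM)\le d$ and $\|\hat CM\|_0\le s$ to (2.2). Every solution recovers the system up to permutation if either*

1. *Assumption 1 holds; or*
2. *the system before scaling satisfies the hypotheses of Theorem 2.1, and $s<\|C\|_0+\eta$.*

*Proof.* In the first case, the solutions of (2.2) are the permutations by [13], and they remain feasible. In the second, every feasible $T$ is monomial by Theorem 2.1(a), and the column sums fix the scaling. **QED**

Sufficient scattering was introduced in [14], and its use in volume criteria was developed in [7, 8, 16]. Later work treats other polytopes [19], signed sparse factors [12], noise [2], and maximum-volume factorization [20]. Identifiability from sparsity alone is studied in [4, 18]. Applied to $\hat C$, all these results require $\operatorname{rank}C=n$.

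In control theory, Hendrickx, Gevers and Bazanella [11] allow few measured nodes when the topology is known. Gill and Li [10] study the networks that partial measurements cannot distinguish. Du and Li [5] decide whether a transfer function has a realization with a prescribed pattern. We know of no published result that identifies an arbitrary bounded-degree network, together with an unknown measurement matrix, from $O(\log n)$ sensors.

## 3 Proposed Method

To apply Theorem 2.1, one needs a suitable sensor pattern and a formulation that tolerates noise. We treat these in turn.

### 3.1 Choosing the sensors

Call a $p\times n$ zero pattern *$d$-identifying* if (2.3) recovers the system for every $A$ of degree at most $d$ with distinct eigenvalues, and for almost every $C$ with that pattern. Let $p^*(n,d)$ be the least $p$ for which such a pattern exists.

**THEOREM 3.1.** *There are absolute constants $c_1,c_2>0$ such that, for $3\le d\le n$,*

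$$\log_2n+c_1\psi\ \le\ p^*(n,d)\ \le\ \log_2n+c_2\psi,\qquad \psi=d\log_2\Big(2+\frac{\log_2n}{d}\Big).$$

*In particular, $p^*(n,d)=(1+o(1))\log_2n$ when $d=o(\log n)$.*

*The lower bound does not depend on the criterion. If $p<\log_2n+c_1\psi$, then for every pattern of $C$ there is a pattern of $A$, of degree at most $d$, with the following property. Almost every pair $(A,C)$ with these patterns is similar to infinitely many pairs with the same supports and signs, no two of which agree up to permutation and scaling.*

*Proof.* See Appendix B.

Huang et al. support Assumption 1 by experiments on Bernoulli patterns with exponential nonzero entries. In that model, Assumption 2 can be verified rigorously.

**PROPOSITION 3.1.** *Let $\deg A\le d$, and let the entries of $C$ be nonzero independently with probability $\theta\in(0,1)$. For $0<\delta<1$, Assumption 2 holds with probability at least $1-\delta$ if*

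$$\theta(1-\theta)\,p\ \ge\ 128(d+g)+108\ln(2n^2/\delta).$$

*Proof.* See Appendix B.

For fixed $\theta$ and distinct eigenvalues, $O(d+\log n)$ random sensors therefore suffice. This order is optimal by Theorem 3.1.

### 3.2 A formulation for noisy data

Let $H(A,B,C)=(CB,CAB,\dots,CA^{2n-1}B)$. Suppose that we have an estimate $\hat H$ with $\|\hat H-H(A,B,C)\|_F\le\varepsilon$. Using the cardinality constraints of the refinement step in [13], set at their true values, we seek any real $n$-state system with

$$\|H(\tilde A,\tilde B,\tilde C)-\hat H\|_F\le\varepsilon,\quad \|\tilde A\|_0\le\|A\|_0,\quad\|\tilde B\|_0\le\|B\|_0,\quad\|\tilde C\|_0\le\|C\|_0. \tag{3.4}$$

**THEOREM 3.2.** *Suppose that $(A,B,C)$ is controllable and observable, that its nonzero entries are algebraically independent over $\mathbb Q$, and that Assumption 2 holds. There are $\varepsilon_0,c>0$, depending on the system, such that for $\varepsilon\le\varepsilon_0$ every solution of (3.4) lies within Frobenius distance $c\varepsilon$ of $(A,B,C)$ after a permutation and scaling of its states.*

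*Proof.* See Appendix C.

## 4 Conclusions

The sparsity of the connectivity matrix can replace almost all of the sensors required by the theorem of Huang et al.

- *Identifiability* follows from a checkable condition on the pattern of $C$, with no constraint on signs.
- *The number of sensors* needed for all bounded-degree networks with distinct eigenvalues is $(1+o(1))\log_2n$.
- *Small noise* causes a proportionally small error in generic systems.

As in [13], the guarantees concern global solutions of non-convex problems, and we do not give an efficient algorithm. The constant $128$ is not optimized, so the saving in sensors appears only for large sparse networks. We do not bound the constants of Theorem 3.2.

## A Proof of Theorem 2.1

We work over $\mathbb C$. The idea is to compare two counts. A matrix $T$ that keeps $A$ sparse has only $O((d+g)\rho(T))$ free parameters. To keep a generic $C$ sparse, it needs a number of parameters of order $\gamma\rho(T)$.

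Let $\kappa(T)$ be the largest rank of $N[I,J]$, where $N=TDT^{-1}$ for a diagonal matrix $D$, and $I,J$ are disjoint sets of states. Multiplying $T$ on the right by a monomial matrix does not change $\kappa(T)$.

We need four lemmas. The first starts from the Schur complement argument that relates off-diagonal rank to rank modulo the diagonal; see Karam [15, Proposition 4.1]. We apply it to all $D$ at once and differentiate.

**LEMMA A.1.** *There is a monomial $P$ with $\operatorname{rank}(TP-\mathrm{Id})\le4\kappa(T)$. In particular, $\rho(T)\le4\kappa(T)$.*

*Proof.* Write $\kappa=\kappa(T)$ and

$$N(z)=T\operatorname{diag}(z)T^{-1}=\sum_jz_jt_jq_j,$$

where $t_j$ is column $j$ of $T$ and $q_j$ is row $j$ of $T^{-1}$. If $\kappa=0$, each $t_jq_j$ is diagonal of rank one, so $T$ is monomial.

Otherwise, choose $z^0$ and disjoint sets $I,J$ of size $\kappa$ such that $N(z^0)[I,J]$ is invertible. Let $K$ be the complement of $I\cup J$. If $K$ is empty, then $n=2\kappa$ and there is nothing to prove. For $z$ near $z^0$, the matrix

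$$\Sigma(z)=N[K,K]-N[K,J]\,N[I,J]^{-1}N[I,K]$$

is diagonal. Indeed, a nonzero entry $(k,l)$ with $k\ne l$ would make $N[I\cup\{k\},J\cup\{l\}]$ invertible, contrary to the definition of $\kappa$.

Evaluate $N$ at $z^0$. Define a $|K|\times n$ matrix $X$ and an $n\times|K|$ matrix $Y$, with blocks ordered as $K,I,J$, by

$$X=\begin{bmatrix}\mathrm{Id}&-N[K,J]N[I,J]^{-1}&0\end{bmatrix},\qquad Y=\begin{bmatrix}\mathrm{Id}\\0\\-N[I,J]^{-1}N[I,K]\end{bmatrix}.$$

Differentiation gives $\partial\Sigma/\partial z_j=(Xt_j)(q_jY)$ at $z^0$. This matrix is diagonal and has rank at most one, so it has at most one nonzero entry. The sum of these matrices over $j$ is $XY=\mathrm{Id}$. Thus there are distinct indices $j(k)$, $k\in K$, such that $Xt_{j(k)}$ is a nonzero multiple of the coordinate vector $Xe_k$.

Choose a monomial $P$ with $XTPe_k=Xe_k$ for all $k\in K$. The columns of $TP-\mathrm{Id}$ indexed by $K$ then lie in $\ker X$, which has dimension $2\kappa$. There are $2\kappa$ other columns, so the rank is at most $4\kappa$. **QED**

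Let $S_i$ be the support of row $i$ of $C$. The next lemma uses the scaling of Barthe [3] and Forster [6]. Bounding ranks through Frobenius norms of projections is an idea from the theory of dimension expanders [17].

**LEMMA A.2.** *Let $I,J$ be disjoint sets of size $\kappa\ge1$, and let $N$ be an $n\times n$ matrix with $N[I,J]$ invertible. Then*

$$\sum_{i=1}^p\operatorname{rank}N[S_i,S_i^c]\ \ge\ \gamma\kappa/4 .$$

*Proof.* Let $W=[\,\mathrm{Id}\ \ N[I,J]\,]$, with columns indexed by $I\cup J$. For $x\in\mathbb R^{I\cup J}$, put $W_x=W\operatorname{diag}(e^{x_a/2})$ and

$$f(x)=\log\det(W_xW_x^*)-\tfrac12\sum_ax_a,\qquad \Pi(x)=W_x^*(W_xW_x^*)^{-1}W_x .$$

Keeping only the terms $I$ and $J$ in the Cauchy–Binet formula, and applying the AM–GM inequality, gives $f(x)\ge\log(2|\det N[I,J]|)$. A smooth function that is bounded below has points with arbitrarily small gradient. Since $\partial f/\partial x_a=\Pi(x)_{aa}-\frac12$, some sequence of the orthogonal projections $\Pi(x)$ converges to an orthogonal projection $\Pi$ whose diagonal entries all equal $\frac12$.

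Fix $i$, and put $S=S_i\cap(I\cup J)$ and $r_i=\operatorname{rank}N[S_i,S_i^c]$. The vectors in the row space of $W_x$ that are supported on $S$ form a space of dimension

$$|S\cap I|-\operatorname{rank}N[S\cap I,\,J\setminus S]\ \ge\ |S\cap I|-r_i .$$

They are fixed by $\Pi(x)$. Hence the Hermitian matrix $\Pi(x)[S,S]$ has at least this many eigenvalues equal to one, and its squared Frobenius norm is at least $|S\cap I|-r_i$. This bound passes to the limit $\Pi$. Each row of $\Pi$ has squared norm $\frac12$, so

$$\sum_{a\in S,\ b\notin S}|\Pi_{ab}|^2\ \le\ \frac{|S|}2-|S\cap I|+r_i\ =\ r_i+\frac{|S_i\cap J|-|S_i\cap I|}{2}. \tag{A.1}$$

Multiply (A.1) by $\alpha_i$ and sum over $i$. The left side becomes

$$\sum_{a<b}|\Pi_{ab}|^2(\nu_{ab}+\nu_{ba})\ \ge\ h(\alpha)\cdot\tfrac12\cdot2\kappa\cdot\big(\tfrac12-\tfrac14\big)=\frac{h(\alpha)\kappa}{4}.$$

On the right side, match the elements of $J$ with those of $I$. Each pair $(b,a)$ contributes $(\nu_{ba}-\nu_{ab})/2\le\sigma(\alpha)/2$. Since $\alpha_i\le1$, we obtain $\sum_ir_i\ge\kappa\,(h(\alpha)-2\sigma(\alpha))/4$. Now maximize over $\alpha$. **QED**

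**LEMMA A.3.** *A linear space $\mathcal Z$ of matrices that commute with $A$ and have rank at most $s$ has dimension at most $2gs$.*

*Proof.* Take $Z_0\in\mathcal Z$ of maximal rank. Its kernel $U$ and its image $V$ are invariant under $A$. By the standard maximal-rank argument, due to Flanders, every $Z\in\mathcal Z$ maps $U$ into $V$: otherwise $Z_0+tZ$ would have larger rank for small $t\ne0$.

The eigenspaces of $A|_U$ have dimension at most $g$. By the rational canonical form, $U$ is generated under $A$ by at most $g$ vectors. The restriction $Z|_U$ is determined by their images in $V$, so these restrictions form a space of dimension at most $gs$.

If $Z|_U=0$, then $Z^T$ commutes with $A^T$ and takes values in the annihilator of $U$, which has dimension at most $s$. The space $\mathbb C^n$ is generated under $A^T$ by $g$ vectors. Such matrices $Z$ therefore also form a space of dimension at most $gs$. **QED**

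**LEMMA A.4.** *Let $\deg A\le d$, and let $T$ be invertible with $\operatorname{rank}(T-\mathrm{Id})\le r$. Put $\tilde A=T^{-1}AT$, and let $\tau$ be the transcendence degree of $\mathbb Q(A,T)$ over $\mathbb Q(A)$.*

*(a) If $\deg\tilde A\le d$, then $\tau\le4(d+g)r$.*

*(b) If $A$ is generic, then $\tau\le4(d+g)r+\|\tilde A\|_0-\|A\|_0$.*

*Proof.* Put $L=T-\mathrm{Id}$ and $F=\mathbb Q(A,\tilde A)$. We bound the two steps of the tower $\mathbb Q(A)\subseteq F\subseteq\mathbb Q(A,T)$.

In characteristic zero, the transcendence degree of the second step equals the dimension of the complex vector space of derivations $\partial:\mathbb Q(A,T)\to\mathbb C$ that vanish on $F$. Such a derivation is determined by $Z=(\partial T)T^{-1}$. Differentiating $AT=T\tilde A$ shows that $Z$ commutes with $A$. Factor $L=L_1L_2$ over $\mathbb Q(T)$ with inner dimension at most $r$. Then $\partial T=(\partial L_1)L_2+L_1(\partial L_2)$ has rank at most $2r$. By Lemma A.3, the second step has transcendence degree at most $4gr$.

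For the first step, note that

$$E=\tilde A-A=AL-L\tilde A$$

has rank at most $2r$. If $E\neq0$, a maximal invertible submatrix $E[I,J]$ gives $E=E[:,J]\,E[I,J]^{-1}E[I,:]$. Thus $E$ is a rational function of at most $2r$ of its rows and $2r$ of its columns.

In case (a), these rows and columns contain at most $4dr$ nonzero entries of $\tilde A$. Those entries generate $F$ over $\mathbb Q(A)$, which proves (a).

In case (b), the same rows and columns contain at most $4dr$ nonzero entries of $A$, and those entries generate $F$ over $\mathbb Q(\tilde A)$. Hence $F$ has transcendence degree at most $\|\tilde A\|_0+4dr$ over $\mathbb Q$. Subtracting the transcendence degree $\|A\|_0$ of $\mathbb Q(A)$ proves (b). **QED**

*Proof of Theorem 2.1.* Let $\kappa=\kappa(T)$. If $\kappa=0$, then $T$ is monomial and both claims hold with equality. Assume $\kappa\ge1$. Multiplying $T$ on the right by a monomial matrix changes none of the quantities in the theorem. By Lemma A.1, we may therefore assume that $\operatorname{rank}(T-\mathrm{Id})\le4\kappa$. Define $\tau$ as in Lemma A.4.

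Let $\tilde S_i$ be the support of row $i$ of $CT$. Consider the spaces of row vectors

$$U_i=\{x:\operatorname{supp}x\subseteq S_i\},\qquad V_i=\{x:\operatorname{supp}(xT)\subseteq\tilde S_i\},$$

and put $s_i=\dim U_i-\dim(U_i\cap V_i)$.

Row $i$ of $C$ lies in $U_i\cap V_i$. This space is defined over $\mathbb Q(T)$ and has dimension $|S_i|-s_i$. Hence $\mathbb Q(A,T,C)$ has transcendence degree at most $\tau+\|C\|_0-\sum_is_i$ over $\mathbb Q(A)$. Since $C$ is generic relative to $A$, this degree is at least $\|C\|_0$. Therefore

$$\sum_is_i\le\tau. \tag{A.2}$$

Choose $N=TDT^{-1}$ attaining $\kappa$. From $xNT=xTD$ we get $V_iN\subseteq V_i$. Write $U_i=(U_i\cap V_i)\oplus U_i'$, where $\dim U_i'=s_i$. Then

$$U_i+U_iN\subseteq V_i+U_i'+U_i'N .$$

The left side has dimension $|S_i|+\operatorname{rank}N[S_i,S_i^c]$, and $\dim V_i=|\tilde S_i|$. It follows that

$$\operatorname{rank}N[S_i,S_i^c]\le2s_i+|\tilde S_i|-|S_i| .$$

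Summing over $i$, and using Lemma A.2 and (A.2), gives

$$\gamma\kappa/4\ \le\ 2\tau+\|CT\|_0-\|C\|_0 .$$

Now apply Lemma A.4 with $r=4\kappa$. In case (a), $2\tau\le32(d+g)\kappa$, so $\|CT\|_0-\|C\|_0\ge\eta\kappa$. In case (b), the same computation gives

$$2\big(\|T^{-1}AT\|_0-\|A\|_0\big)+\|CT\|_0-\|C\|_0\ \ge\ \eta\kappa .$$

By Lemma A.1, $\kappa\ge\lceil\rho(T)/4\rceil$, which proves both inequalities. Finally, $T=\mathrm{Id}$ is feasible in both minimization problems, so every minimizer has $\rho(T)=0$. **QED**

## B Sparsity and Assumption 2

*Proof of Proposition 3.1.* Take $\alpha=\mathbf 1$. For $j\ne k$, the variable $\nu_{jk}$ is binomial with mean $\mu=\theta(1-\theta)p$. Chernoff's inequality gives

$$\Pr\big(|\nu_{jk}-\mu|\ge\mu/6\big)\le2e^{-\mu/108}.$$

With probability at least $1-\delta$, none of these deviations occurs. Then $h\ge5\mu/3$ and $\sigma\le\mu/3$, so $\gamma\ge\mu>128(d+g)$. **QED**

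For the lower bound in Theorem 3.1, let $R_j$ be the support of column $j$ of $C$. An *obstruction* consists of a state $k$ and a set $J$ of other states with

$$1\le|J|\le d-1,\qquad\Big|\bigcup_{j\in J}R_j\setminus R_k\Big|<|J| .$$

**LEMMA B.1.** *Suppose that the pattern of $C$ has an obstruction $(k,J)$. Let $A$ be generic, with a full diagonal block on $J\cup\{k\}$, nonzero diagonal entries elsewhere, and no other nonzero entries. Let $C$ be generic relative to $A$. Then $(A,C)$ is similar to infinitely many pairs with the same supports and signs, no two of which agree up to permutation and scaling.*

*Proof.* There is a nonzero $u\in\mathbb Q(C)^n$, supported on $J$, with $\operatorname{supp}(Cu)\subseteq R_k$, because this requirement imposes fewer than $|J|$ linear equations. Put $T_s=\mathrm{Id}+s\,ue_k^T$. Since $u_k=0$, its inverse is $T_{-s}$. For small real $s$, the pair $(T_s^{-1}AT_s,\,CT_s)$ has the same supports and signs as $(A,C)$.

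The $(k,k)$ entry of $T_s^{-1}AT_s$ is $A_{kk}+s(Au)_k$. Here $(Au)_k\ne0$, because the nonzero entries of $A$ are algebraically independent over $\mathbb Q(C)$. A monomial similarity only permutes the diagonal entries, so each equivalence class contains only finitely many of these pairs. **QED**

This matrix $A$ has degree at most $d$ and distinct eigenvalues. A pattern with an obstruction is therefore not $d$-identifying.

*Proof of Theorem 3.1.* Write $\ell=\log_2n$.

*Upper bound.* Put $D=128(d+1)$, $y=\log_2(2+\ell/D)\ge1$, and $p=\lceil\ell+16Dy\rceil$. Following Gilbert's greedy construction [9], choose subsets of $\{1,\dots,p\}$ of size $\lfloor p/2\rfloor$ at pairwise Hamming distance greater than $D$. There are at least $2^p/(p+1)$ candidates, and each choice excludes at most

$$b=\sum_{i\le D}\binom pi\le(ep/D)^D$$

of them. As $p+1\le b$, we obtain at least $2^p/b^2$ sets.

We have $p/D\le18(2+\ell/D)$, so $\log_2(ep/D)\le7y$. Hence $2^p/b^2\ge2^{p-14Dy}\ge n$. Use $n$ of the sets as column supports. For $\alpha=\mathbf 1$ we get $\sigma=0$ and $h>D$, so Theorem 2.1(a) applies with $g=1$. Finally, $p\le\ell+c_2\psi$ for an absolute constant $c_2$.

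*Lower bound.* By Lemma B.1, it suffices to show that a pattern without an obstruction has $p\ge\ell+c_1\psi$.

Taking $|J|=d-1$ shows that $p\ge d-1$. Taking $|J|=1$ shows that no support $R_j$ is contained in another. In particular, the supports are distinct and nonempty, so $p>\ell$. The finitely many pairs $(n,d)$ with $\ell<64$ can thus be absorbed into $c_1$. Assume $\ell\ge64$, and set

$$t=\min\{d-2,\ \lfloor\ell/64\rfloor\}\ge1 .$$

Count the pairs $(k,U)$ in which $U$ is obtained by adding $t$ sensors to $R_k$. Such a set $U$ contains at most $t+1$ of the supports, since $t+1$ supports other than $R_k$ would form an obstruction. Each $U$ therefore occurs in at most $t+1$ pairs, and

$$\sum_k\binom{p-|R_k|}{t}\le(t+1)2^p. \tag{B.1}$$

We claim that

$$p-\ell\ \ge\ \tfrac t3\log_2(\ell/t). \tag{B.2}$$

By the entropy bound, at most $2^{0.82p}$ sets have more than $3p/4$ elements. If at least half of the supports are this large, then $p\ge(\ell-1)/0.82\ge1.2\,\ell$. This implies (B.2), because $\ell/t\ge64$ gives $t\log_2(\ell/t)\le6\ell/64$.

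Otherwise, (B.1) gives $\frac n2\,(p/4t)^t\le(t+1)2^p$. Since $2(t+1)\le4^t$ and $p>\ell$, we get $p-\ell\ge t\log_2(\ell/16t)$. This again implies (B.2), as $\ell/t\ge64$.

If $t=d-2$, then $t\ge d/3$ and $2+\ell/d\le(\ell/t)^2$, so (B.2) yields $p-\ell\ge\psi/18$. If $t<d-2$, then $t\ge\ell/128$, so (B.2) yields $p-\ell\ge\ell/64$. In that case

$$p-\ell\ge p/65\ge(d-1)/65,$$

while $\ell/d\le64$ gives $\psi\le7d$. This proves the lower bound in both cases. **QED**

## C Proof of Theorem 3.2

We use two standard facts of realization theory [1], which hold over both $\mathbb R$ and $\mathbb C$. An $n$-state system is minimal, that is, controllable and observable, exactly when the block Hankel matrix $(CA^{i+j}B)_{0\le i,j<n}$ has rank $n$. Two minimal $n$-state systems with the same $H$ are related by a unique similarity transformation.

Write $x=(A,B,C)$ and $y=H(x)$, and let $\Omega$ be the support of $x$. Call a support *admissible* if it obeys the three cardinality bounds in (3.4). The two facts and Theorem 2.1(b) give the following statement.

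$(\ast)$ Every complex system $x'$ with admissible support and $H(x')=y$ is a monomial transform of $x$.

*Step 1: a rational inverse on the true support.* Since $\gamma>0$, the column supports of $C$ are distinct and nonempty. Select one nonzero position in each column of $C$. For a system $x'$ with support $\Omega$, let $\pi(x')$ be its diagonal rescaling in which the $n$ selected entries equal one.

An automorphism of $\mathbb C$ that fixes $\mathbb Q(y)$ sends $\pi(x)$ to a system with the same support, the same selected entries and the same $H$. By $(\ast)$, the two systems differ by a monomial transformation. This transformation is diagonal because the column supports are distinct, and it is the identity because of the selected entries.

Every number outside the countable field $\mathbb Q(y)$ is moved by some automorphism fixing that field. Hence $\pi(x)=\Phi(y)$ for a rational map $\Phi$ over $\mathbb Q$ whose denominators do not vanish at $y$. As the nonzero entries of $x$ are algebraically independent, this is an identity of rational functions. Thus

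$$\pi(x')=\Phi(H(x')) \tag{C.1}$$

for every $x'$ with support $\Omega$ at which the denominators are nonzero. Moreover, $x$ is a rational function of $\pi(x)$ and the $n$ selected entries, so $\operatorname{trdeg}\mathbb Q(y)\ge|\Omega|-n$.

*Step 2: other supports cannot approximate $y$.* For an admissible support $\Omega'$, let $Y'$ be the Zariski closure of the image under $H$ of the complex systems supported within $\Omega'$. This variety is irreducible and defined over $\mathbb Q$. Suppose that $y\in Y'$.

The Hankel matrix of $y$ has rank $n$, so a generic system on $\Omega'$ is minimal. Its diagonal rescalings are all distinct and have the same image. Therefore

$$\dim Y'\le|\Omega'|-n\le|\Omega|-n\le\operatorname{trdeg}\mathbb Q(y).$$

By Chevalley's theorem, the points of $Y'$ outside the image lie in a closed set of smaller dimension defined over $\mathbb Q$. By the displayed inequality, that set cannot contain $y$. So $y$ belongs to the image. Now $(\ast)$ and $|\Omega'|\le|\Omega|$ show that $\Omega'$ arises from $\Omega$ by relabeling the states.

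*Step 3: the error bound.* There are finitely many admissible supports. By Step 2, we can choose $\varepsilon_0$ so that the closed ball of radius $2\varepsilon_0$ about $y$ misses $Y'$ whenever $\Omega'$ is not a relabeling of $\Omega$. Shrink $\varepsilon_0$ until the denominators of $\Phi$ have no zero on this ball. Then $\Phi$ is Lipschitz there.

A solution $\tilde x$ of (3.4) satisfies $\|H(\tilde x)-y\|_F\le2\varepsilon$. After a permutation of its states, it therefore has support $\Omega$, and (C.1) gives $\|\pi(\tilde x)-\pi(x)\|_F=O(\varepsilon)$. Applying the fixed rescaling that takes $\pi(x)$ to $x$ completes the proof. **QED**
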